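\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[The limit law of a persistence diagram]{The Limit Law of an Undersmoothed Persistence Diagram on a Surface via Morse Theory and Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit law of an estimated persistence diagram in nonparametric regression on a closed surface. The regression function is a generic Morse function, the data sit on a regularly subdivided triangulation, and the errors are i.i.d.\ with median zero and positive density there. The estimator is undersmoothed or not smoothed at all. Unless the errors are uniformly small, components and holes of small diameter are discarded. The coordinates of the diagram that come from saddles turn out to be far more accurate than the sup--norm bound suggests: with $n$ unsmoothed observations they converge at the exact rate $n^{-3/11}$. Their limit is not normal. It is a crossing level of near-critical percolation, it depends only on the Hessian, and its tails are $\exp(-\Theta(|z|^{11/6}))$. For normal errors that tend to zero uniformly we also obtain the joint law of all the long-lived features, and a Gumbel limit for the bottleneck distance to which only the local extrema contribute.
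\end{abstract}

\maketitle

\section{Introduction}

A function measured with noise on a surface, such as the thickness of the cerebral cortex \cite{ckb}, is often summarized by its persistence diagram. The diagram records the levels at which components and holes of the sublevel sets appear and disappear. To use it as a statistic one needs its sampling distribution.

Bubenik, Carlsson, Kim and Luo \cite{bckl} placed this problem within nonparametric regression. They estimate the function by local averages on the cells around a set of evenly spaced points, compute the diagram from a triangulation, and bound the bottleneck loss by the sup--norm loss. Much later work follows the same route. It gives one upper bound for all coordinates of the diagram, but no distribution. It also gives no consistency when the data are left unsmoothed, since the sup--norm error then does not tend to zero.

In this paper we determine the limit distribution for generic Morse functions on regularly subdivided surfaces, with i.i.d.\ errors at the vertices. We treat the undersmoothed range, where noise dominates discretization error, up to and including raw data. When the errors are not uniformly small, we first discard small components and holes.

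The answer depends on the Morse index. At a minimum, one low observation is enough to start a component, and the error is an extreme value. At a saddle, two valleys join only when a whole path of low observations crosses the pass. This is a percolation event, and it pools many observations although no average is taken. We show that a saddle value is recovered from $n$ raw observations at the exact rate $n^{-3/11}$, with no moment assumption on the errors. The limit is a non-normal law that depends only on the Hessian. Since every finite point of the diagram has one saddle coordinate, this law governs half of the finite coordinates. For uniformly small normal errors we find the law of the other half as well, and the limit law of the bottleneck loss itself.

The paper is arranged as follows. Section \ref{sec.top} recalls the topology and discusses earlier work. Section \ref{sec.reg} sets out the model and the estimator. The results are stated in Section \ref{sec.main}, discussed in Section \ref{sec.disc} and proved in Section \ref{sec.proofs}. An appendix states the facts about percolation that the proofs use.

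\section{Topological Preliminaries}\label{sec.top}

Throughout, $\M$ is a closed connected smooth surface and homology has coefficients in $\Z_2$. For $f:\M\to\R$ put $\M_{f\le t}=f^{-1}((-\infty,t])$. Suppose that $f$ is a Morse function and that $a<b$ are regular values. If $f^{-1}[a,b]$ contains no critical point, then $\M_{f\le b}$ deformation retracts onto $\M_{f\le a}$. If it contains exactly one, of index $k$, then $H_*(\M_{f\le b},\M_{f\le a})$ is $\Z_2$ in degree $k$ and zero otherwise \cite{milnor}.

\subsection{Persistent topology}
Let $(X_t)$ be the sublevel sets of a Morse function, or an increasing right-continuous family of subcomplexes of a finite complex. Its persistence diagram in degree $k$ is the finite multiset of points $(b,d)$, $b<d\le\infty$, such that
\begin{equation}\label{rank}
\rank\big(H_k(X_s)\to H_k(X_t)\big)=\#\{(b,d): b\le s,\ d>t\}\qquad(s\le t).
\end{equation}
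The lifespan of $(b,d)$ is $d-b$. We write $\D(f)$ for the diagrams of $(\M_{f\le t})$ in all degrees.

If $f$ is Morse with distinct critical values, each critical value occurs exactly once as a coordinate in $\D(f)$. A minimum gives a birth in degree $0$. A saddle gives a death in degree $0$ or a birth in degree $1$. A maximum gives a death in degree $1$ or the birth in degree $2$.

We shall use the symmetry theorem of \cite{ceh2}. For Morse or piecewise linear $f$, passing to $-f$ sends a finite point $(b,d)$ of degree $k$ to $(-d,-b)$ in degree $1-k$, and a point $(b,\infty)$ of degree $k$ to $(-b,\infty)$ in degree $2-k$.

\subsection{Bottleneck distance}
The bottleneck distance $d_B$ is the least $\kappa$ for which two diagrams can be partially matched, degree by degree, so that matched coordinates differ by at most $\kappa$ and unmatched points have lifespan at most $2\kappa$. The stability theorem \cite{ceh1,ccggo} says that if
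\begin{equation}\label{sandwich}
\M_{f\le t-\kappa}\subset X_t\subset \M_{f\le t+\kappa}\qquad\text{for all }t,
\end{equation}
then the diagram of $(X_t)$ is within $\kappa$ of $\D(f)$.

\subsection{Connection to statistics and percolation}
Stability underlies the risk bound of \cite{bckl} and the confidence sets of \cite{fasy}. Minimax rates for the bottleneck loss are given in \cite{hen}. The closest distributional result known to us is that of Chazal et al.\ \cite{cflmrw}. For a kernel density estimator with \emph{fixed} bandwidth, compared with the smoothed density, they show that the critical values are asymptotically normal and that they determine the bottleneck distance. In our setting the target is $\D(f)$ itself, and the limits are not normal. Barcodes of unsmoothed data on the line are studied in \cite{bmsw}.

Penrose \cite{pen} showed that a percolation threshold governs the merging of large clusters in single linkage. Bobrowski and Skraba \cite{bs} relate such thresholds to the birth of essential cycles. Our concern is the fluctuation about the threshold. For homogeneous percolation in a fixed rectangle, the crossing level has a limit law by the work of Garban, Pete and Schramm \cite{gps1,gps2}, and its tail exponent is $4/3$; see \cite{as} and Pete's appendix there. Percolation with a linearly varying parameter was analysed by Nolin \cite{nolin2}, and its scaling limit is in \cite[\S13.1]{gps2}.

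We borrow from both. Section \ref{ssec.conv} follows the cut-off scheme of \cite{gps2}, and the bridges in Section \ref{ssec.loc} adapt Nolin's argument for the uniqueness of the front. What has to be added is the reduction of the diagram to a crossing problem, the localization of that problem at a saddle, where four fronts meet, and the control of the short-lived points.

\section{Nonparametric regression on surfaces}\label{sec.reg}

\subsection{Subdivided triangulations}
Fix a smooth triangulation $\T$ of $\M$, and measure distances by regarding each triangle as equilateral with unit sides. For $\eta=1/N$, let $\T_\eta$ be obtained by cutting each triangle into $N^2$ equilateral triangles. It has $m\asymp\eta^{-2}$ vertices, and away from the vertices of $\T$ it is locally the triangular lattice. Subdivided icosahedra are examples, and so are periodic pixel grids with parallel diagonals added.

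Call a smooth Morse function $f$ \emph{generic} if its critical values are distinct and its critical points are interior to triangles of $\T$. We fix such an $f$. At a critical point $p$, write $t_p=f(p)$, and let $H_p$ be the Hessian in the Euclidean coordinates of the triangle.

At the vertices $v$ of $\T_\eta$ we observe
\begin{equation}\label{model}
y_v=f(v)+b_v+\sigma\varepsilon_v .
\end{equation}
The $b_v$ are deterministic, with $\max_v|b_v|=O(\eta^2)$. The $\varepsilon_v$ are i.i.d.\ with a fixed distribution function $G$, differentiable at $0$, such that
\[
G(0)=\tfrac12,\qquad g:=G'(0)>0 .
\]
All limits are taken as $\eta\to0$. The noise level $\sigma$ may depend on $\eta$, and we always assume that
\begin{equation}\label{under}
\sigma=O(1),\qquad K:=\sigma/\eta^2\to\infty .
\end{equation}

Raw data correspond to fixed $\sigma$ and $b_v=0$. If $n$ observations with normal errors of fixed variance are averaged in $m$ equal groups, one for each vertex, then $\sigma\asymp(m/n)^{1/2}$. The groups may be replicates. On a flat torus they may also be disjoint, congruent, centrally symmetric windows, and then $b_v$ is the smoothing bias. In these cases \eqref{under} is the undersmoothing condition $m\gg n^{1/3}$.

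\subsection{An estimator}
Let $X_t$ be the subcomplex of $\T_\eta$ spanned by the vertices with $y_v\le t$. This is the filtration used in \cite[\S5]{bckl}. Its diagram is $\D(\hat f)$, where $\hat f$ is the piecewise linear interpolant of the data.

Large isolated errors create long-lived features that are small in space. To remove them, choose $\ell\ge0$. Delete the components of $X_t$ of diameter less than $\ell$, and then fill in those components of the complement of the remaining set that have diameter less than $\ell$. Call the result $X^\ell_t$. This is a version of the grain filter of image analysis \cite{cm}. The $X_t^\ell$ are subcomplexes that increase with $t$, and $X^0_t=X_t$.

In Section \ref{ssec.morse} we fix a constant $\kappa>0$, depending only on $f$ and $\T$, such that the critical values are more than $20\kappa$ apart. We consider two cases:
\begin{itemize}
\item[(A)] $\ell=0$, and $\Pp(\sigma\max_v|\varepsilon_v|\le\kappa/2)\to1$;
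\item[(B)] $\ell\to0$, and $\ell/(\eta\log(1/\eta))\to\infty$.
\end{itemize}
Case (A) includes bounded errors of small fixed size. Case (B) puts no further condition on the errors. The next lemma is proved in Section \ref{ssec.morse}.

\begin{lemma}\label{lem.sand}
In either case, $(X_t^\ell)$ satisfies \eqref{sandwich} with probability tending to one.
\end{lemma}

On this event, stability puts the points of $\D(f)$ in bijection with the points of lifespan greater than $2\kappa$ in the diagram of $(X^\ell_t)$. We call the latter \emph{long}. For each critical point $p$, let $\hat t_p$ be the coordinate of a long point that corresponds to $t_p$, so that $|\hat t_p-t_p|\le\kappa$. Off this event, define $\hat t_p$ arbitrarily.

\section{Main Results}\label{sec.main}

The scale of the error at a saddle is
\begin{equation}\label{delta}
\delta=(\sigma/g)^{8/11}\eta^{6/11}\asymp\sigma K^{-3/11}.
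\end{equation}

\begin{theorem}\label{thm.saddle}
For each symmetric $2\times2$ matrix $H$ with $\det H<0$ there is a real random variable $Z_H$, whose distribution function is continuous and depends only on the eigenvalues of $H$, with the following property. For generic $f$ in the model \eqref{model}--\eqref{under}, in case {\rm(A)} or {\rm(B)},
\[
\frac{\hat t_p-t_p}{\delta}\ \xrightarrow{\ d\ }\ Z_{H_p}
\]
jointly over the saddles $p$ of $f$, and the limits are independent.
\end{theorem}

Thus the limit does not depend on $\ell$, and the error distribution enters only through $g$. The second result shows that $Z_H$ is neither degenerate nor normal.

\begin{theorem}\label{thm.law}
There are $c,C>0$, depending on $H$, such that for $z\ge1$ and either sign,
\[
\exp(-Cz^{11/6})\le\Pp(\pm Z_H>z)\le C\exp(-cz^{11/6}).
\]
Moreover $Z_{aH}\overset{d}{=}a^{3/11}Z_H$ for $a>0$, and $Z_{-H}\overset{d}{=}-Z_H$. In particular $Z_H$ is symmetric when $H$ has trace zero.
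\end{theorem}

For normal errors we can complete the picture. Let $\phi$ be the standard normal density and let $u>0$ solve $4\pi K\phi(u)=\sqrt3\,u^2$. Then $u\sim\sqrt{2\log K}$.

\begin{theorem}\label{thm.gauss}
Let $f$ be generic. In the model \eqref{model}--\eqref{under}, let the $\varepsilon_v$ be standard normal, let $\sigma^2\log(1/\eta)\to0$, and take $\ell=0$. At a local extremum $p$, put $W_p=u\,(\pm(\hat t_p-t_p)/\sigma-u)$, with the plus sign at maxima and the minus sign at minima. Then
\[
\Pp(W_p\le x)\to\exp\big(-e^{-x}(\det H_p)^{-1/2}\big).
\]
This holds jointly with the convergence in Theorem \ref{thm.saddle}, and all the limits are independent. Furthermore, with the sum taken over the local extrema of $f$,
\[
\Pp\Big(d_B\big(\D(\hat f),\D(f)\big)\le\sigma\big(u+\tfrac xu\big)\Big)\to\exp\Big(-e^{-x}\sum_p(\det H_p)^{-1/2}\Big),
\]
and $\E\, d_B(\D(\hat f),\D(f))\sim\sigma\sqrt{2\log K}$.
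\end{theorem}

Substituting for $\sigma$ and $\eta$ gives the rates in terms of the sample size.

\begin{corollary}\label{cor}
Let $f$ be generic and let $p$ be a saddle.

{\rm(i)} For $n$ raw observations, in case {\rm(A)} or {\rm(B)}, $n^{3/11}(\hat t_p-t_p)$ converges in law to a positive multiple of $Z_{H_p}$.

{\rm(ii)} For $n$ normal observations averaged in $m$ groups as in Section \ref{sec.reg}, with $n^{1/3}\ll m\ll n/\log n$ and $\ell=0$, the error $\hat t_p-t_p$ has exact order $n^{-4/11}m^{1/11}$ in probability, while
\[
\E\, d_B\big(\D(\hat f),\D(f)\big)\asymp\Big(\frac mn\log\frac{m^3}{n}\Big)^{1/2}.
\]
\end{corollary}

\section{Discussion}\label{sec.disc}

The exponent has a short heuristic explanation. Within distance $h$ of a saddle, $f$ varies by about $h^2$. The mean of the data in that region has error $\sigma\eta/h$, and balancing the two gives the familiar rate $n^{-1/3}$. The level at which the region is first crossed has error $\sigma(\eta/h)^{3/4}$, the width of the critical window of percolation. Balancing this against $h^2$ gives \eqref{delta}. So the raw diagram is less efficient than a well-tuned smoother, but only by a factor $n^{2/33}$.

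Corollary \ref{cor} shows that the saddle coordinates are insensitive to undersmoothing. Multiplying the number of cells by $2000$ about doubles their error, while it multiplies $\sigma$ by about $45$. The bottleneck distance does not register this, because it is attained at an extremum. A bottleneck ball around $\D(\hat f)$, even an exactly calibrated one, overstates the uncertainty of each saddle coordinate by a factor of order $K^{3/11}\sqrt{\log K}$.

The results are for a fixed $f$ and are not uniform over a class. We have no closed form for the law of $Z_H$. The proofs need independent errors on a triangular lattice. They therefore do not cover overlapping kernel windows, such as those in the tuning of \cite{bckl}, nor cubical complexes, nor higher dimensions. Recent work on Voronoi percolation \cite{oai} suggests that the same law appears for a random design with its Delaunay triangulation, but we do not prove this.

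\section{Proofs}\label{sec.proofs}

At level $t$, call a vertex \emph{open} if $y_v\le t$ and \emph{closed} otherwise. The facts (P1)--(P4) are stated in Appendix \ref{app}. Positive constants $c,C$ may change from line to line and do not depend on $\eta$.

\subsection{From the diagram to a crossing}\label{ssec.morse}
At a saddle $p$, rescale the eigendirections of $H_p$ to obtain coordinates $x=(x_1,x_2)$, centred at $p$, in which the quadratic part of $f$ is
\[
q(x)=x_2^2-x_1^2 .
\]
Choose $r_0$ so small that at every saddle the square $[-2r_0,2r_0]^2$ lies inside a triangle of $\T$, and $|f-t_p-q|\le|x|^2/100$ on it. Put $\kappa=r_0^2/20$. For an extremum $p$, let $N_p$ be the component of $\{|f-t_p|\le10\kappa\}$ containing $p$. Decrease $r_0$ until the critical values are more than $20\kappa$ apart and all the squares and sets $N_p$ are disjoint.

\begin{proof}[Proof of Lemma \ref{lem.sand}]
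Case (A) follows from the uniform continuity of $f$. In case (B), fix $a>0$ with $\sigma a\le\kappa/2$ for all $\eta$. The events $\varepsilon_v>a$ and $\varepsilon_v<-a$ each have probability less than $1/2$. A path of small diameter $w\gg\eta$ contains a path of diameter at least $w/20$ in a flat disc free of vertices of $\T$. So by (P1) and a union bound, with probability tending to one, all clusters of $\{\varepsilon_v>a\}$ and of $\{\varepsilon_v<-a\}$ have diameter at most $w=C\eta\log(1/\eta)=o(\ell)$. Assume this.

A point $x\in X_t^\ell$ is within $\ell$ of a component of $X_t$ of diameter at least $\ell$. Hence it is within $2\ell$ of an open vertex $v$ with $\varepsilon_v\ge-a$. This gives $f(x)\le t+\kappa/2+o(1)\le t+\kappa$.

Conversely, let $f(x)\le t-\kappa$. Every closed vertex within $4\ell$ of $x$ has $\varepsilon_v>a$, so closed paths there have diameter $o(\ell)$. Small balls in $\M$ are discs. By duality, there is an open circuit around $x$ at distances between $\ell/10$ and $\ell/5$, and an open path from distance $\ell/10$ to distance $3\ell$. They meet, so the circuit is not deleted. The disc it bounds has diameter less than $\ell$ and so lies in $X_t^\ell$.
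\end{proof}

A \emph{valley crossing} at $p$ is a path in $[-2r_0,2r_0]\times[-r_0/4,r_0/4]$ from $\{x_1\le-r_0\}$ to $\{x_1\ge r_0\}$. A \emph{ridge crossing} is defined in the same way with $x_1$ and $x_2$ exchanged. At the ends of the former $f\le t_p-15\kappa$, and at the ends of the latter $f\ge t_p+15\kappa$.

\begin{lemma}\label{lem.morse}
Suppose that $(X^\ell_t)$ satisfies \eqref{sandwich} and that $\ell$ is small. Let $p$ be a saddle and let $|t-t_p|\le2\kappa$. If there is an open valley crossing at level $t$, then $\hat t_p\le t$. If there is a closed ridge crossing, then $\hat t_p>t$.

If instead $p$ is a minimum and $\ell=0$, then $\hat t_p=\min_{v\in N_p}y_v$.
\end{lemma}

\begin{proof}
Put $\M_\pm=\M_{f\le t_p\pm10\kappa}$ and $I=[t_p-2\kappa,t_p+2\kappa]$. For $t\in I$ we have $\M_-\subset X^\ell_t\subset\M_+$. At a saddle, consider
\[
j_t:H_1(X_t^\ell,\M_-)\to H_1(\M_+,\M_-)=\Z_2 .
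\]
Intersection modulo $2$ with a ridge crossing that avoids $\M_-$ defines a homomorphism on $H_1(\M_+,\M_-)$. It takes the value $1$ on every valley crossing contained in $\M_+$. The coordinate axes provide one crossing of each kind. Hence every such homomorphism is injective, and every such valley crossing is a generator.

The crossings have diameter greater than $\ell$. So an open valley crossing lies in $X^\ell_t$, which gives $j_t\ne0$. A closed ridge crossing avoids $X_t^\ell$, which gives $j_t=0$. It remains to show that $j_t\neq0$ exactly when $t\ge\hat t_p$.

Let $\partial:H_1(\M_+,\M_-)\to H_0(\M_-)$ be the connecting map. Suppose that $\partial\ne0$. The kernel of $H_0(\M_-)\to H_0(X^\ell_t)$ is the image of $\partial j_t$, and $H_0(X^\ell_{t_p-11\kappa})\to H_0(\M_-)$ is onto by \eqref{sandwich}. Thus
\[
\rank\big(H_0(X^\ell_{t_p-11\kappa})\to H_0(X^\ell_t)\big)=\dim H_0(\M_-)-\rank j_t .
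\]
Suppose that $\partial=0$. Then $H_1(X^\ell_t)\to H_1(X^\ell_t,\M_-)$ is onto, and the maps $H_1(\M_-)\to H_1(\M_+)\to H_1(X^\ell_{t_p+11\kappa})$ are injective. Thus
\[
\rank\big(H_1(X^\ell_t)\to H_1(X^\ell_{t_p+11\kappa})\big)=\dim H_1(\M_-)+\rank j_t .
\]
By \eqref{rank}, in either case the left side counts only long points, so on $I$ it can change only at $\hat t_p$. By \eqref{sandwich}, $j_t$ is zero at the left end of $I$ and nonzero at the right end. This proves the claim for saddles.

At a minimum, $N_p$ is the one component of $\M_+$ that misses $\M_-$. So the rank of $H_0(X_t)\to H_0(X_{t_p+11\kappa})$ changes on $I$ exactly when $X_t$ first meets $N_p$, and the same reasoning applies.
\end{proof}

\subsection{Rescaling}
Fix a saddle $p$ and put
\[
h=\delta^{1/2},\qquad \tau=\eta/h=(g/K)^{4/11},\qquad t=t_p+\delta z .
\]
Then $h\to0$, $\tau\to0$ and $g\delta/\sigma=\tau^{3/4}$. Write $x=v_0+h\xi$, where $v_0$ is a vertex nearest to $p$. Through Section \ref{ssec.tails}, lengths refer to the coordinates $\xi$. In them the vertices form the lattice $\mathbb L_\tau$ of the appendix.

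The vertex $v$ at $\xi$ is open with probability
\[
\pi(\xi)=G\big(\tau^{3/4}\Lambda(\xi)/g\big),\qquad \Lambda(\xi)=z-\big(f(v)+b_v-t_p\big)/\delta .
\]
Put $\lambda=z-q$. For small $\eta$ we have $|\Lambda-\lambda|\le(1+|\xi|^2)/50$ on the whole rescaled square. Uniformly on bounded sets, $\Lambda\to\lambda$ and
\begin{equation}\label{profile}
\pi(\xi)=\tfrac12+\tau^{3/4}\big(\lambda(\xi)+o(1)\big).
\end{equation}

A \emph{ring} of radius $r$ is an annulus with radii $r$ and $1.1r$. Call it open (closed) if it contains an open (closed) circuit around its centre. Since $|G(s)-\frac12|\ge c\min(1,|s|)$, (P1) gives the following for rings of radius $r\ge C\tau$.
\begin{itemize}
\item[(a)] If $\Lambda\ge A\ge0$ on the ring, it is open with probability at least
\[
\max\big\{c,\ 1-C\exp\big(-cr\min(A^{4/3},\tau^{-1})\big)\big\}.
\]
If $\Lambda\le-A$, it is closed with at least this probability.
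\item[(b)] If $|\Lambda|\le A$ on the ring, where $A$ is fixed and $rA^{4/3}\le M$, then for small $\eta$ each of these two events has probability at least $c(M)>0$.
\end{itemize}

A \emph{chain} is a sequence of rings with centres $\xi_i$ in order along a line and radii $r_i$, where $|\xi_{i+1}-\xi_i|=r_i$ and $r_{i+1}/r_i\in\{1,1.1\}$. Circuits in consecutive rings share a vertex, because their interiors overlap and neither can enclose the other. So the circuits of an open chain form a connected open set.

\subsection{Localization}\label{ssec.loc}
The next lemma says that $\hat t_p$ is decided within distance $O(h)$ of $p$. Let $E^{\rm o}_U$ be the event that $[-4U,4U]\times[-U,U]$ has an open horizontal crossing. Let $E^{\rm c}_U$ be the event that $[-U,U]\times[-4U,4U]$ has a closed vertical crossing. These events are disjoint.

\begin{lemma}\label{lem.loc}
Let $\beta,z_0>0$. For all sufficiently large $U$ and all $|z|\le z_0$,
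\[
\liminf_{\eta\to0}\Pp\Big(\big(E^{\rm o}_U\cap\{\hat t_p\le t\}\big)\cup\big(E^{\rm c}_U\cap\{\hat t_p>t\}\big)\Big)\ge1-\beta .
\]
\end{lemma}

\begin{proof}
\emph{Arms.} On each half-axis take the chain with centres at distances $d_i=1.1^iS$ from the origin and radii $d_i/10$, ending when $d_i$ first exceeds $r_0/h$. The horizontal chains lie in the cone $|\xi_2|\le|\xi_1|/4$, and the vertical chains in the cone $|\xi_1|\le|\xi_2|/4$. For large $S$ we have $\Lambda\ge1$ on the former and $\Lambda\le-1$ on the latter. By (a), the horizontal chains are open and the vertical chains are closed, except with probability $\sum_iCe^{-cd_i}$. Fix $S$ so that this is less than $\beta/2$. Call the four unions of circuits the arms $\Gamma_E,\Gamma_N,\Gamma_W,\Gamma_S$.

\emph{Bridges.} Let $R\ge2S$ be large and put $w=R^{-4/7}$. Consider the chain of rings of radius $w$ centred at
\[
(R,R)+iw(1,-1)/\sqrt2,\qquad |i|\le J=\lceil3R/w\rceil .
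\]
Let $V_R$ be the $2w$-neighbourhood of the segment through these centres. It cuts across both the eastern and the northern cone. A \emph{bridge} is a path in $V_R$ from ring $J$ to ring $-J$ in which no closed vertex comes before an open one. We claim that, for small $\eta$, a bridge exists with probability at least some $c_0>0$ that does not depend on $R$.

We have $\lambda=z+(\xi_1+\xi_2)(\xi_1-\xi_2)$, and $Rw=R^{3/7}$ is large compared with $z_0$. So $|\Lambda|\le CRw$ on the rings with $|i|\le2$. On the other rings $\Lambda$ has the sign of $i$, and $|\Lambda|\ge cRw|i|$. Note that $w(Rw)^{4/3}=1$. By (a), (b) and the Harris inequality, all rings with $i\ge1$ are open with probability at least
\[
c_1=c\prod_{i\ge3}\max\big\{c,\ 1-Ce^{-ci^{4/3}}\big\}>0 .
\]
The same bound holds for the event that all rings with $i\le0$ are closed.

Let $\mathcal K$ be the set of closed vertices joined to ring $-J$ by a closed path in $V_R$. Let $\bar{\mathcal K}$ consist of $\mathcal K$, its neighbours in $V_R$, and the vertices of ring $-J$. The value of $\mathcal K$ is determined by the states on $\bar{\mathcal K}$, and the vertices of $\bar{\mathcal K}\setminus\mathcal K$ are open. Resample the states on $\bar{\mathcal K}$. The new configuration has the original law and is independent of $\mathcal K$. A vertex outside $\mathcal K$ that is open in the new configuration was open originally.

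With probability at least $c_1^2$, the set $\mathcal K$ contains circuits in all rings $i\le0$, and all rings $i\ge1$ are open in the new configuration. In that case the new configuration has an open path in $V_R$ from ring $J$ to $\mathcal K$. Follow it until it first meets $\mathcal K$, and continue inside $\mathcal K$ to ring $-J$. This is a bridge in the original configuration, which proves the claim.

The sets $V_R,V_{2R},V_{4R},\dots$ are disjoint, so their bridges occur independently. The other three quadrants are treated in the same way. Hence there is $T$ such that, for small $\eta$ and with probability at least $1-\beta/2$, each quadrant has a bridge inside $[-T,T]^2$.

\emph{Conclusion.} Suppose that the arms and these bridges exist. Let $\Delta$ be a triangulated disc in the lattice with $[-2T,2T]^2\subset\Delta\subset[-3T,3T]^2$. Form the graph whose nodes are the open and the closed clusters of $\Delta$, with two nodes joined when the clusters are adjacent. Every triangle meets at most two clusters, so collapsing the clusters maps $\Delta$ simplicially onto this graph. Every cycle of the graph lifts to a loop in $\Delta$. As $\Delta$ is simply connected, the graph is a tree.

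The initial part of each arm, up to its last circuit meeting $[-T,T]^2$, lies in one cluster of $\Delta$. The north-east bridge meets $\Gamma_E$ in its open part and $\Gamma_N$ in its closed part, so these two clusters are adjacent. Likewise the clusters of $\Gamma_E,\Gamma_N,\Gamma_W,\Gamma_S$ are cyclically adjacent. A tree has no $4$-cycle. So either $\Gamma_E$ is joined to $\Gamma_W$ by an open path in $\Delta$, or $\Gamma_N$ is joined to $\Gamma_S$ by a closed one.

Let $U\ge3T$ and let $\eta$ be small. The first alternative gives $E_U^{\rm o}$ and an open valley crossing. The second gives $E^{\rm c}_U$ and a closed ridge crossing. Now apply Lemmas \ref{lem.sand} and \ref{lem.morse}.
\end{proof}

\subsection{Convergence}\label{ssec.conv}
\begin{proof}[Proof of Theorem \ref{thm.saddle}]
Fix $\beta$, $z_0$ and $U\ge2$ as in Lemma \ref{lem.loc}, and let $Q=[-2U,2U]^2$. We say that $Q$ is crossed if it has an open horizontal crossing. Constants may now depend on $U$, and all bounds are uniform in $|z|\le z_0$.

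Let $\omega$ be critical percolation. Mark each vertex of $[-5U,5U]^2$ independently with probability $|2\pi(\xi)-1|\le C\tau^{3/4}$. A mark forces its vertex to be open if $\pi(\xi)>\frac12$, and closed otherwise. Applying all marks to $\omega$ gives a configuration $\omega_1$, which has the law of ours on this square.

We take small scales $\rho\ll\theta\ll\zeta$, chosen from right to left. Let $Y$ be the set of marked vertices that are $\zeta$-important in $\omega$, as defined in (P4). Let $\omega_2$ result from applying only the marks in $Y$. Let $\omega_3$ result from applying each mark in $Y$ to the whole square of the $\rho$-grid that contains it, with open marks prevailing in case of conflict.

One estimate will be used twice. With $A^*$ as in (P3), call distinct marked vertices $v,v'$ an \emph{$(a,a')$-pair} if $s=|v-v'|\le a$ and the events $A^*(v;\tau,s/3)$, $A^*(v';\tau,s/3)$ and $A^*(v;2s,a')$ all occur. These three events and the two marks are independent. So for $2a<a'\le1$, the expected number of such pairs is at most
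\begin{equation}\label{pairs}
C\tau^{-4}\,\tau^{3/2}\int_0^a(\tau/s)^{5/2}(s/a')^{5/4}\,s\,ds= Ca^{3/4}(a')^{-5/4}.
\end{equation}

\emph{Step 1: from $\omega_1$ to $\omega_2$.} Suppose that $E_U^{\rm o}$ holds in $\omega_1$, with open path $\gamma$, and that $Q$ is not crossed in $\omega_2$. Then $Q$ has a vertical crossing $\gamma'$ that is closed in $\omega_2$. Start from the configuration equal to $\omega_1$ on $\gamma$ and to $\omega_2$ elsewhere, and close the vertices of $\gamma\cap\gamma'$ one at a time. The rectangle $[-4U,4U]\times[-2U,2U]$ has an open horizontal crossing at the start and none at the end. So at some stage a vertex $v\in\gamma\cap\gamma'$ is pivotal. It then has four alternating arms to distance $1$, in a configuration that agrees with $\omega$ off the marks.

Since $\omega_1$ and $\omega_2$ differ at $v$, this vertex is marked and is not $\zeta$-important. Hence in $\omega$ it does not have four alternating arms to distance $3\zeta$. Restore the other marked vertices within $4\zeta$ of $v$ to their states in $\omega$, one at a time. At some vertex $v'$ the four-arm event of $v$ is destroyed. The arm through $v'$ therefore cannot be rerouted near $v'$, so by duality $v'$ has four alternating arms to distance $|v-v'|/3$. Thus $v,v'$ form a $(4\zeta,1)$-pair.

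The same argument applies if $E^{\rm c}_U$ holds in $\omega_1$ and $Q$ is crossed in $\omega_2$. By Lemma \ref{lem.loc} and \eqref{pairs},
\[
\limsup_{\eta\to0}\big|\Pp(\hat t_p\le t)-\Pp(Q\text{ is crossed in }\omega_2)\big|\le\beta+C\zeta^{3/4}.
\]
Fix $\zeta$ so that the right side is at most $2\beta$.

\emph{Step 2: from $\omega_2$ to $\omega_3$.} We exclude three events.
\begin{itemize}
\item Two points of $Y$ are within $4\theta$ of each other. By \eqref{pairs}, this has probability at most $C\theta^{3/4}\zeta^{-5/4}$.
\item A point of $Y$ is within $2\theta$ of $\partial Q$. By (P2), this has probability at most $C\theta\zeta^{-5/4}$.
\item Around some point of $Y$, the annulus with radii $2\rho$ and $\theta$ is crossed in $\omega$ by four alternating arms and a fifth arm disjoint from them. By (P2) and Reimer's inequality, this has probability at most
\[
C\tau^{-2}\,\tau^{3/4}(\tau/\rho)^{5/4}(\rho/\theta)^{5/4+c}=C\theta^{-5/4}(\rho/\theta)^c .
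\]
\end{itemize}
Fix $\theta$, and then $\rho$, so that the three bounds add up to less than $\beta$.

Outside these events, $Q$ is crossed in $\omega_2$ if and only if it is crossed in $\omega_3$. To see this, enlarge the marks one at a time. Suppose that $v\in Y\cap Q$ is forced open, and that after its enlargement an open crossing uses its square. The part of the crossing before its first visit to the disc of radius $2\rho$ about $v$ must meet one of the two open arms of $v$, since otherwise it would supply a fifth arm. The same holds for the part after its last visit. These two arms are joined through $v$, so $Q$ was crossed before the enlargement. If $v$ is forced closed, argue in the same way with closed vertical crossings.

\emph{Step 3: the limit for $\omega_3$.} For each square $B$ of the $\rho$-grid, count the open marks and the closed marks in $Y\cap B$. By \eqref{profile} and Poisson approximation, given $\omega$ these counts are close to independent Poisson variables with means $2\int_B\lambda^+d\mu_\tau$ and $2\int_B\lambda^-d\mu_\tau$. Here $\mu_\tau$ is the measure of (P4) restricted to $[-5U,5U]^2$. The error in total variation is $o(1)$ times the mass of $\mu_\tau$, which has bounded mean by (P2).

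A \emph{pattern} $\chi$ is a choice of squares to be forced open and squares to be forced closed, all at positive distance from each other and from $\partial Q$. There are finitely many patterns. Outside the events of Step 2, the forced squares form one. The probability that they form a pattern and that $Q$ is crossed in $\omega_3$ is
\begin{equation}\label{sum}
\sum_\chi\E\big[F_{\chi,z}(\mu_\tau)\,\mathbf 1_{A_\chi}(\omega)\big]+o(1).
\end{equation}
Here $F_{\chi,z}$ is the Poisson probability of $\chi$, a bounded continuous function of the means above. The event $A_\chi$ is that $Q$ is crossed once $\chi$ is imposed on $\omega$. It is determined by the open connections among the forced squares and the vertical sides of $Q$, within the part of $Q$ outside the forced squares.

By (P4), \eqref{sum} converges to a limit $\Psi_{U,\zeta,\rho}(z)$, which is continuous in $z$ by dominated convergence. Altogether,
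\[
\limsup_{\eta\to0}\big|\Pp(\hat t_p\le t_p+\delta z)-\Psi_{U,\zeta,\rho}(z)\big|\le3\beta\qquad(|z|\le z_0).
\]
As $\beta$ is arbitrary, the probability converges to some $\Psi(z)$. The function $\Psi$ is nondecreasing, and it is a locally uniform limit of continuous functions. Section \ref{ssec.tails} shows that it tends to $0$ and $1$ at $-\infty$ and $+\infty$. It is therefore a continuous distribution function.

By the last sentence of (P4), $\Psi_{U,\zeta,\rho}$ depends on the model only through the eigenvalues of $H_p$. Two models can be treated with the same $U,\zeta,\rho$, so the same is true of $\Psi$. Every indefinite $H$ is the Hessian at a saddle of some generic function, and we let $Z_H$ have the corresponding distribution function $\Psi$.

Finally, by Lemma \ref{lem.loc} the event $\{\hat t_p\le t\}$ agrees with $E^{\rm o}_U$ up to probability $\beta+o(1)$. The events $E^{\rm o}_U$ at different saddles involve disjoint sets of vertices. This gives joint convergence and independence.
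\end{proof}

\subsection{The tails}\label{ssec.tails}
\begin{proof}[Proof of Theorem \ref{thm.law}]
We bound $1-\Psi(z)$ for large $z$. The bounds for $\Psi(-z)$ follow by exchanging the two axes and the two states, and the full range $z\ge1$ by adjusting the constants.

For the upper bound, run a chain from the origin along each horizontal half-axis. Give the rings radius $\sqrt z/10$ out to distance $\sqrt z$. Then let the radii grow by the factor $1.1$ until the centres pass $r_0/h$. On all these rings $\Lambda\ge z/2$. If they are all open, there is an open valley crossing. By (a) and Lemma \ref{lem.morse},
\[
1-\Psi(z)\le C\sum_{i\ge0}\exp\big(-c\,1.1^iz^{1/2}z^{4/3}\big)\le C\exp(-cz^{11/6}).
\]

For the lower bound, run a chain from the origin along each vertical half-axis. Give the rings radius $z^{-4/3}$ out to distance $3\sqrt z$, and then let the radii grow as before. The first part has at most $Cz^{11/6}$ rings, and $|\Lambda|\le Cz$ on them. By (b), each is closed with probability at least $c$. The remaining rings lie in the vertical cone, and $\Lambda\le-z$ on them. By (a), the $i$th of them is closed with probability at least $\max\{c,1-C\exp(-c\,1.1^i)\}$. By the Harris inequality, there is a closed ridge crossing with probability at least $\exp(-Cz^{11/6})$. Lemma \ref{lem.morse} then gives the lower bound.

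Multiplying the data by $a$ multiplies $H_p$ and $\hat t_p-t_p$ by $a$, and $\delta$ by $a^{8/11}$. This gives the scaling relation. For the last relation, take normal errors in case (A), negate the data and use the symmetry theorem. If $H$ has trace zero, then $H$ and $-H$ have the same eigenvalues.
\end{proof}

\subsection{The extrema and the bottleneck distance}
Assume the hypotheses of Theorem \ref{thm.gauss}, and return to the original metric. Case (A) holds, and $e^{-u^2/2}=K^{-1+o(1)}$. We first show that the points created by the noise are too short-lived to affect $d_B$.

\begin{lemma}\label{lem.short}
There is $\vartheta>0$ such that, with probability tending to one, every point of $\D(\hat f)$ that is not long has lifespan at most $L=2(1-\vartheta)\sigma u$.
\end{lemma}

\begin{proof}
Points of infinite lifespan are long. So by the symmetry theorem it is enough to treat degree $0$.

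\emph{Descending paths.} Let $r(v)$ be $\eta$ plus the distance from $v$ to the set of critical points. The tangent cones of the triangles at $v$ cover the tangent plane and are uniformly nondegenerate, and $|df|$ is comparable to the distance from the critical set. So there is $A$ such that each $v$ with $r(v)\ge A\eta$ has a neighbour at which $f$ is smaller by at least $c\eta r(v)$.

Build a deterministic path $\gamma_v$ from $v$ by taking such steps, with two exceptions. If $r<A\eta$ near a saddle or a maximum, move in boundedly many steps to a nearby vertex where $f$ is lower than anywhere in that zone. If $r<A\eta$ near a minimum $p$, move in boundedly many steps to a fixed vertex $v_p$ nearest to $p$, and stop. There are boundedly many exceptional steps in all, and each changes $f$ by $O(\eta^2)$. Looking at the first and the last step, we get, for $w\in\gamma_v$ with $w\ne v$,
\begin{equation}\label{drop}
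f(v)-f(w)\ge c\eta\max\{r(v),r(w)\}-C\eta^2 .
\end{equation}

We claim that for $s\ge\eta^2$,
\begin{equation}\label{count}
\#\{(v,w):\ w\in\gamma_v,\ w\ne v,\ f(v)-f(w)\le s\}\le Cs^2/\eta^4 .
\end{equation}
Let $e(t)$ be $\eta^2$ plus the distance from $t$ to the set of critical values. Then $r^2\ge c\,e(f)$. So an ordinary step lowers $\int_0^{f}e(t)^{-1/2}dt$ by at least $c\eta$. This integral changes by at most $C\sqrt s$ over an interval of length $s$. Hence at most $C\sqrt s/\eta$ steps lead from $v$ to $w$. If $r(v)$ exceeds a large multiple of $\sqrt s$, then $r\ge r(v)/2$ along these steps, and there are at most $Cs/(\eta r(v))$ of them. For smaller $r(v)$, this last bound follows from the previous one. By \eqref{drop}, $r(v)\le Cs/\eta$. Summing $Cs/(\eta r(v))$ over such $v$ proves \eqref{count}.

\emph{Obstacles.} Call $(v,w,w')$ an \emph{obstacle} if $w\in\gamma_v$, $w'$ is a neighbour of $w$, and both $y_w$ and $y_{w'}$ exceed $y_v+L$. The three vertices are then distinct. Put $a=(f(v)-f(w))/\sigma$. By \eqref{drop}, $a\ge-o(1)$ and $f(w')-f(w)\le C\eta r(w)\le\sigma(C_1a+o(1))$. So at an obstacle,
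\begin{align*}
\varepsilon_w-\varepsilon_v&>2(1-\vartheta)u+a-o(1),\\
\varepsilon_{w'}-\varepsilon_v&>2(1-\vartheta)u-C_1a-o(1).
\end{align*}

Suppose that $a\le4\vartheta u$. If $\vartheta$ is small enough, then $(\varepsilon_w+\varepsilon_{w'})/2-\varepsilon_v>1.9u$. This variable has variance $3/2$, so the probability is at most $e^{-1.2u^2}=K^{-2.4+o(1)}$. By \eqref{count}, there are at most $C(Ku)^2$ such triples.

Suppose that $4j\vartheta u<a\le4(j+1)\vartheta u$ with $j\ge1$. The first inequality alone has probability at most $e^{-(1+j\vartheta)u^2}$, and there are at most $C(jKu)^2$ such triples. Summing over $j$ gives $K^{-2\vartheta+o(1)}$. Hence with probability tending to one there is no obstacle.

\emph{Conclusion.} Suppose that there is no obstacle. Let $\gamma_v$ and $\gamma_{v'}$ end at the same $v_p$, with $y_{v'}<y_v$. At level $y_v+L$, every closed vertex on either path has only open neighbours, so it can be bypassed along its link. Thus $v$ and $v'$ are connected at that level, and a class born at $v$ has died by then. The $y_v$ are almost surely distinct. So each minimum of $f$ accounts for at most one point of degree $0$ with lifespan greater than $L$. There are as many long points of degree $0$ as minima, and $L<2\kappa$ for small $\eta$. The lemma follows.
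\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.gauss}]
Let $p$ be a minimum. Put $s=u+x/u$ and $a_v=(f(v)+b_v-t_p)/\sigma$, and let $\bar\Phi$ be the normal tail function. By Lemma \ref{lem.morse},
\[
\Pp(W_p\le x)=\prod_{v\in N_p}\big(1-\bar\Phi(s+a_v)\big)+o(1).
\]
Here $a_v\ge-C/K$. The ratio $\bar\Phi(s+a)/\bar\Phi(s)$ is at most $e^{-sa}$ for $a\ge0$, and it is asymptotic to $e^{-sa}$ when $sa$ is bounded. The length $\sqrt{\sigma/s}$ tends to zero and is much larger than $\eta$, and the vertices have density $2/(\sqrt3\eta^2)$. Dominated convergence of Riemann sums gives
\[
\sum_{v\in N_p}\bar\Phi(s+a_v)\sim\frac{\phi(u)e^{-x}}{u}\cdot\frac{2}{\sqrt3\,\eta^2}\cdot\frac{2\pi\sigma}{u\sqrt{\det H_p}}=\frac{e^{-x}}{\sqrt{\det H_p}} .
\]
The terms tend to zero uniformly, so the limit law of $W_p$ follows. Maxima are handled by the symmetry theorem. The sets $N_p$ and the squares around the saddles are disjoint, which gives independence.

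On the event \eqref{sandwich}, a matching of cost at most $\kappa$ must pair each point of $\D(f)$ with its long point. Therefore $d_B(\D(\hat f),\D(f))$ is the larger of $\max_p|\hat t_p-t_p|$ and half the greatest lifespan of the remaining points. The errors at the extrema are $\sigma u(1+o(1))$ in probability. The errors at the saddles are of order $\delta=o(\sigma)$. By Lemma \ref{lem.short}, the half-lifespans are at most $(1-\vartheta)\sigma u$. So with probability tending to one,
\[
d_B\big(\D(\hat f),\D(f)\big)=\sigma\big(u+u^{-1}\max\nolimits_pW_p\big),
\]
which has the stated limit.

By stability, $d_B$ is a $\sigma$-Lipschitz function of the vector $(\varepsilon_v)$. Its variance is thus at most $\sigma^2$, by the Gaussian Poincar\'e inequality. Hence $\E\,d_B=\sigma(u+O(1))$.
\end{proof}

\appendix
\section{Background on Percolation}\label{app}

Let $\mathbb L_\tau$ be the image, under a fixed invertible linear map, of the triangular lattice with mesh $\tau$ and a vertex at the origin. Constants may depend on the map. Vertices are open or closed independently, and percolation is \emph{critical} if each is open with probability $1/2$. An \emph{arm} is an open or a closed path across an annulus. A vertex is \emph{pivotal} for an event if changing its state changes the outcome.

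We use three classical tools; see \cite{gri,nolin1}. By duality, a rectangle has either an open horizontal crossing or a closed vertical one, and not both. Similarly, an annulus has either a circuit of one state or an arm of the other. By the Harris inequality, increasing events are positively correlated. By Reimer's inequality, the probability that two events occur disjointly is at most the product of their probabilities.

\smallskip
(P1) \emph{Let $r\ge C\tau$ and $0\le\alpha\le1/4$, and put $s=(r/\tau)\alpha^{4/3}$. Consider the event that the annulus with radii $r$ and $1.1r$ contains an open circuit around its centre. If each vertex is open with probability at least $\frac12+\alpha$, this event has probability at least $\max\{c,1-Ce^{-cs}\}$. If each is open with probability at least $\frac12-\alpha$, and $s\le M$, it has probability at least $c(M)>0$.}

These are the Russo--Seymour--Welsh bounds below the characteristic length and the exponential bound above it \cite{kes,nolin1}. That length is of order $\alpha^{-4/3}$. The exponent is from \cite{sw}, and the estimate up to constants is from \cite{dglz}.

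\smallskip
(P2) \emph{At criticality, for $\tau\le r<r'$, four arms of alternating states cross the annulus with radii $r,r'$ with probability at most $C(r/r')^{5/4}$. One arm crosses it with probability at most $C(r/r')^c$.}

See \cite[Theorem 1.3]{dglz}, together with quasi-multiplicativity \cite{nolin1}.

\smallskip
(P3) \emph{Mark vertices independently, each with probability at most $M\tau^{3/4}$, and independently of a critical configuration $\omega$. Let $A^*(v;r,r')$ be the event that some configuration agreeing with $\omega$ off the marks has four alternating arms across the annulus about $v$ with radii $r,r'$. Then $\Pp(A^*(v;r,r'))\le C(M)(r/r')^{5/4}$ for $\tau\le r<r'\le1$.}

Given (P2), this is \cite[Lemma 8.4]{gps2}; see also \cite[Proposition 1.3]{gps3}. When $r'\le r$ we take the event to be certain.

\smallskip
(P4) \emph{Tile the plane by squares of side $\zeta$. Call a vertex $\zeta$-important if four alternating arms run from its neighbours to the boundary of the square of side $3\zeta$ concentric with its tile. Let $\mu_\tau$ give mass $\tau^{3/4}$ to each such vertex. Fix finitely many events of the form ``an open path in a given polygonal domain joins two given disjoint polygonal parts of its boundary''. At criticality, as $\tau\to0$, the indicators of these events and the measure $\mu_\tau$, in the vague topology, converge jointly in law. The limit measure almost surely gives no mass to any fixed line. The limit law is unchanged if the lattice is rotated before the linear map is applied.}

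By \cite[Theorem 4.3]{gps1}, the measure converges jointly with the configuration to a function of the scaling limit of the configuration. The normalization by a pure power is justified by \cite[Theorem 1.3]{dglz}. The connection events also converge to functions of that scaling limit; see \cite{cn}, \cite[\S\S2.3--2.4]{gps1} and \cite[\S6]{gps2}, where they are the edges of the mesoscopic networks. Rotation invariance follows from \cite{cn} and \cite[Theorem 6.1]{gps1}, and the statement about lines follows from (P2).

\end{document}
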